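\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\Lip}{\mathrm{Lip}}
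\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{\bfseries A Short Proof of the Mean-Field Approximation\\
of Multi-Head Self-Attention\\ under Cross-Entropy Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the propagation-of-chaos theorem of Huan and Yuan, which compares stochastic gradient descent for \(N\) attention heads with its limiting PDE on a finite time interval. The discretization, sampling and coupling errors are made the three coordinates of one vector in a Hilbert space. A step of size \(\varepsilon\) moves the conditional mean of this vector by \(O(\varepsilon)\) times its norm and adds noise of size \(O(\varepsilon)\). One application of an elementary maximal inequality, proved here, then gives both conclusions of the theorem at all times at once. No covering argument, union bound or separate moment estimate is needed. Under the same assumptions the proof gives the stronger bound \(C_T(1+z)(\sqrt\varepsilon+N^{-1/2})\), free of logarithmic factors, with probability at least \(1-e^{-z^2}\).
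\end{abstract}

\section{Introduction}

A Transformer layer \citep{Vaswani2017} combines the outputs of several attention heads. If these outputs are averaged, the layer depends on its heads only through their empirical distribution, just as a two-layer network depends only on the empirical distribution of its neurons. For wide two-layer networks, training moves this distribution approximately along a Wasserstein gradient flow; see \citet{MMN2018}, \citet{ChizatBach2018}, \citet{SS2020}, and \citet{RVE2022}.

\citet{HY2026} developed the corresponding theory for one causal attention layer with the cross-entropy loss. The limiting law of a head \(\omega=(W_Q,W_K,W_V,W_O)\) solves
\begin{equation}
\label{eq:pde}
\partial_t\rho_t=2\zeta(t)\nabla_\omega\cdot\bigl(\rho_t\nabla_\omega\Phi(\omega;\rho_t)\bigr),
\end{equation}
where \(\zeta\) is the learning-rate profile and \(\Phi\) is the first variation of the risk. Their main quantitative result \citep[Theorem~5.2]{HY2026} ties this equation to stochastic gradient descent (SGD) with \(N\) heads and step size \(\varepsilon\). With probability at least \(1-e^{-z^2}\), and at every step up to time \(T\), the errors in the risk and in the average of a given \(1\)-Lipschitz function are at most a constant times
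\begin{equation}
\label{eq:err}
\operatorname{Err}_{N,\varepsilon,T}(z)
=\varepsilon+\sqrt\varepsilon\bigl[\sqrt{d_\omega}+\sqrt{\log N}+z\bigr]
+\frac{\sqrt L+\sqrt{\log(\lfloor T/\varepsilon\rfloor+1)}+z}{\sqrt N}.
\end{equation}
Here \(d_\omega\) is the dimension of a head and \(L\) is the sequence length.

Their proof, in the manner of \citep{MMN2018}, couples the heads to independent characteristics as in \citet{Sznitman1991} and then treats each error by its own method. The gradient noise takes the Azuma--Hoeffding inequality, a net of the sphere, and a union bound over the net and the heads. The sampling error of the logits takes a moment estimate, McDiarmid's inequality, and a union bound over time. These two are combined by Gronwall's lemma. The test function then takes Hoeffding's inequality and another union bound over time.

The closest related arguments also proceed in stages. \citet{MMM2019} improve the dependence on dimension for two-layer networks by passing through intermediate dynamics and bounding each gap separately. \citet{NguyenPham2020} use the Hilbert-space martingale inequality of \citet{Pinelis1994} for individual error terms in multilayer networks. \citet{DDFS2020} prove mean-square coupling bounds for a continuous-time model of SGD. For a contractive ridge-regularized network with \(\varepsilon\) proportional to \(1/N\), \citet{GNS2026} obtain a bound without logarithms at each fixed time, with constants independent of that time. They combine transportation inequalities with a separate estimate of the bias.

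We keep Sznitman's coupling and replace the stages that follow it by a single estimate (see Theorem~\ref{thm:main}). Three observations make this possible. First, the test function can be treated as one more logit, and the heads need only be compared in root mean square. Second, characteristics have bounded speed, so the sampling error at all times together is one average of \(N\) bounded independent vectors in a discrete Sobolev space. Third, once this average and the number \(\varepsilon\) are appended to the coupling error as extra coordinates, the error recursion has no forcing term other than centered noise. Drawing the initial heads and running SGD then form one process, to which we apply one maximal inequality (see Lemma~\ref{lem:max}). That inequality is a small variant of Pinelis's. The contribution of this paper is the reduction to a single use of it.

We treat only this finite-time theorem, and not the static and long-time results of \citep{HY2026}. Apart from textbook calculus and probability, the only fact we quote is the method of characteristics for a linear continuity equation, which is also the starting point in \citep{HY2026}.

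\section{Notation and model}

\subsection{Basic notation}

Vectors carry the Euclidean norm and derivatives the operator norm. A product of Hilbert spaces carries the norm whose square is the sum of the squared norms of the coordinates. The set of Borel probability measures on \(K\) is \(\calP(K)\), and \(\inner{F}{\rho}=\int F\dd\rho\) for scalar or Hilbert-valued \(F\).

Let \(\softmax_j(u)=e^{u_j}/\sum_m e^{u_m}\). With \(p=\softmax(u)\), the Jacobian \(\diag(p)-pp^\top\) is a covariance matrix and is at most \(\diag(p)\preceq I\). Hence softmax is \(1\)-Lipschitz.

\subsection{Single-head attention feature map}

The model is that of \citep{HY2026}. An input is a random matrix \(X\in\R^{L\times d_x}\) whose rows are tokens. A head \(\omega\in\R^{d_\omega}\) consists of \(W_Q,W_K,W_V\in\R^{d_x\times d_k}\) and \(W_O\in\R^{d_k\times d_x}\). Let \(h_l(X;\omega)\in\R^{d_x}\) be row \(l\) of
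\[
\softmax_{\mathrm{row}}\Bigl(\frac{XW_Q(XW_K)^\top}{\sqrt{d_k}}+\calM\Bigr)XW_VW_O,
\]
where \(\calM_{rs}\) is \(0\) for \(s\le r\) and \(-\infty\) for \(s>r\). For a fixed matrix \(W_{\mathrm{out}}\in\R^{d_x\times d_v}\), the feature at position \(l\) is
\[
\psi_l(X;\omega)=W_{\mathrm{out}}^\top h_l(X;\omega)\in\R^{d_v}.
\]
The mask just restricts the softmax in row \(r\) to \(r\) entries, so \(h_l\) and \(\psi_l\) are smooth in \((X,\omega)\) everywhere.

\subsection{Mean-field logits and cross-entropy risk}

Let \(\calH\) be the separable Hilbert space of logit fields \(u=(u_l(X))_{l\le L}\), with
\[
\norm{u}_\calH^2=\E_X\frac1L\sum_{l=1}^L\norm{u_l(X)}^2 .
\]
We view \(\psi(\omega)=(\psi_l(\cdot\,;\omega))_{l\le L}\) as a point of \(\calH\). The logits of a measure \(\rho\) are \(z^\rho=\inner{\psi}{\rho}\in\calH\). Given one-hot labels \(Y_l(X)\), its risk is
\[
\calE(\rho)=\E_X\frac1L\sum_{l=1}^L\ell\bigl(Y_l(X),z^\rho_l(X)\bigr),
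\qquad
\ell(y,u)=\log\sum_{j=1}^{d_v}e^{u_j}-y^\top u .
\]
The risk of \(N\) heads is \(\calE_N(\omega_1,\dots,\omega_N)=\calE(N^{-1}\sum_i\delta_{\omega_i})\).

\subsection{First variation}

The gradient \(\nabla_u\ell(y,u)=\softmax(u)-y\) has norm at most \(2\). In terms of the residual \(r_l^\rho(X)=\softmax(z_l^\rho(X))-Y_l(X)\), the first variation of \(\calE\) and the one-sample descent direction are
\[
\Phi(\omega;\rho)=\E_X\frac1L\sum_{l=1}^L\psi_l(X;\omega)^\top r_l^\rho(X),
\qquad
G(\omega,\rho;X)=-\frac1L\sum_{l=1}^L\nabla_\omega\psi_l(X;\omega)^\top r_l^\rho(X).
\]
Thus the velocity field in \eqref{eq:pde} is
\begin{equation}
\label{eq:b}
b(t,\omega,\rho)=-2\zeta(t)\nabla_\omega\Phi(\omega;\rho)=2\zeta(t)\,\E_XG(\omega,\rho;X).
\end{equation}

\section{Assumptions}

We need the following parts of Assumptions~3.1 and~3.2 of \citep{HY2026}.

\begin{assumption}[Learning rate]
\label{ass:rate}
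The profile \(\zeta\ge0\) satisfies \(\norm{\zeta}_\infty+\Lip(\zeta)<\infty\).
\end{assumption}

\begin{assumption}[Compactness and smoothness]
\label{ass:smooth}
Tokens lie in a compact set \(K_x\subset\R^{d_x}\). A compact set \(K\subset\R^{d_\omega}\) contains the SGD iterates and supports the solution of \eqref{eq:pde}. For all \(X\in K_x^L\), \(l\le L\) and \(\omega\in K\),
\[
\norm{\psi_l(X;\omega)}+\norm{\nabla_\omega\psi_l(X;\omega)}+\norm{\nabla_\omega^2\psi_l(X;\omega)}\le B_\psi .
\]
\end{assumption}

\begin{proposition}[Lipschitz bounds]
\label{prop:lip}
There is a constant \(B=B(B_\psi,K,K_x,L)\), equal to \(B_\psi\) if \(K\) is convex, such that all the maps \(\psi_l(X;\cdot)\) and \(\nabla_\omega\psi_l(X;\cdot)\) are bounded by \(B\) and \(B\)-Lipschitz on \(K\). Moreover, for \(\omega,\omega'\in K\) and \(\rho,\rho'\in\calP(K)\), we have \(\norm{G(\omega,\rho;X)}\le2B\) and
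\begin{align}
\abs{\calE(\rho)-\calE(\rho')}&\le2\norm{z^\rho-z^{\rho'}}_\calH,
\label{eq:risk-lip}\\
\norm{b(t,\omega,\rho)-b(t',\omega',\rho')}&\le C\bigl(\abs{t-t'}+\norm{\omega-\omega'}+\norm{z^\rho-z^{\rho'}}_\calH\bigr),
\label{eq:b-lip}
\end{align}
with \(C=4B(\norm\zeta_\infty+\Lip(\zeta))\).
\end{proposition}

\begin{proof}
For convex \(K\), the first assertion is the mean-value theorem. For general \(K\), put \(g_w=w^\top h_l(X;\cdot)\) and consider two seminorms of \(w\in\R^{d_x}\),
\[
p(w)=\sup_{X,l}\sup_K\bigl(\abs{g_w}+\norm{\nabla g_w}\bigr),
\qquad
q(w)=\sup_{X,l}\bigl(\Lip(g_w|_K)+\Lip(\nabla g_w|_K)\bigr).
\]
Both are finite because \(h_l\) is smooth everywhere, and \(q\) vanishes wherever \(p\) does. In finite dimension this gives \(q\le cp\), with \(c=c(K,K_x,L)\ge1\). Taking \(w=W_{\mathrm{out}}u\) for unit vectors \(u\) shows that \(B=cB_\psi\) works.

The bound on \(G\) and \eqref{eq:risk-lip} follow from \(\norm{\nabla_u\ell}\le2\) and the Cauchy--Schwarz inequality. For \eqref{eq:b-lip}, change the three bounded factors \(\zeta\), \(\nabla_\omega\psi_l\) and \(r_l^\rho\) in \eqref{eq:b} one at a time, using \(\norm{r_l^\rho(X)-r_l^{\rho'}(X)}\le\norm{z_l^\rho(X)-z_l^{\rho'}(X)}\).
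\end{proof}

\section{Concentration in Hilbert space}

The next lemma is our only concentration tool.

\begin{lemma}[Maximal inequality]
\label{lem:max}
Let \(Z_0,\dots,Z_m\) be bounded random vectors in a separable real Hilbert space, adapted to a filtration \((\calF_j)\), and put \(P_j=\E[Z_j\mid\calF_{j-1}]\). Suppose that, for constants \(c_0,\dots,c_m>0\), almost surely
\[
\norm{Z_0}\le c_0,\qquad
\norm{P_j}\le\norm{Z_{j-1}},\qquad
\norm{Z_j-P_j}\le c_j\qquad(1\le j\le m).
\]
Then, with \(\sigma^2=c_0^2+\dots+c_m^2\), for every \(r>0\),
\[
\Prob\Bigl(\max_{j\le m}\norm{Z_j}\ge r\Bigr)\le2\exp\Bigl(-\frac{r^2}{2\sigma^2}\Bigr).
\]
\end{lemma}

\begin{remark}[Relation to martingale inequalities]
For martingales this is the Hilbert-space case of \citet[Theorem~3.5]{Pinelis1994}; see also \citet{KS1991}. The \(\cosh\) supermartingale below is Pinelis's, and bounding a convex function by its chord is the argument of \citet{Hoeffding1963}. We give the proof in full, which shows that only the norm of the conditional mean matters. Exponential supermartingales built from the error of an algorithm are also used in stochastic approximation, for instance by \citet{CMZ2023}.
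\end{remark}

\begin{proof}
Let \(\lambda=r/\sigma^2\). The function \(s\mapsto\cosh(\lambda\sqrt s)\) is a power series with nonnegative coefficients, so it is increasing and convex on \([0,\infty)\). With \(p=\norm{P_j}\) and \(c=c_j\),
\[
\norm{Z_j}^2\le p^2+c^2+2\inner{P_j}{Z_j-P_j}.
\]
Given \(\calF_{j-1}\), the right side lies in \([(p-c)^2,(p+c)^2]\), and its mean is the midpoint of this interval. Bounding the convex function by its chord gives
\begin{align*}
\E\bigl[\cosh(\lambda\norm{Z_j})\mid\calF_{j-1}\bigr]
&\le\tfrac12\cosh\bigl(\lambda(p-c)\bigr)+\tfrac12\cosh\bigl(\lambda(p+c)\bigr)\\
&=\cosh(\lambda c)\cosh(\lambda p)
\le e^{\lambda^2c^2/2}\cosh(\lambda\norm{Z_{j-1}}).
\end{align*}
So \(e^{-\lambda^2(c_0^2+\dots+c_j^2)/2}\cosh(\lambda\norm{Z_j})\) is a positive supermartingale whose initial value is at most \(1\). Stop it when \(\norm{Z_j}\ge r\) first occurs. If this happens, its value is at least \(\frac12e^{\lambda r-\lambda^2\sigma^2/2}=\frac12e^{r^2/(2\sigma^2)}\), and Markov's inequality finishes the proof.
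\end{proof}

\section{Mean-field training dynamics}

\subsection{Finite-head SGD}

Let \(\omega_1^0,\dots,\omega_N^0\) have law \(\rho_0\), and let \(X^1,X^2,\dots\) be copies of \(X\), all mutually independent. With \(t_k=k\varepsilon\), the iteration is
\begin{equation}
\label{eq:sgd}
\omega_i^{k+1}=\omega_i^k+2\varepsilon\zeta(t_k)\,G(\omega_i^k,\widehat\rho_k^N;X^{k+1}),
\qquad
\widehat\rho_k^N=\frac1N\sum_{i=1}^N\delta_{\omega_i^k}.
\end{equation}

\subsection{Limiting PDE}

Let \(\rho_t\in\calP(K)\) be a narrowly continuous weak solution of \eqref{eq:pde} starting from \(\rho_0\). We use the method of characteristics in the following form \citep[Proposition~8.1.8]{AGS2008}. Suppose that a narrowly continuous curve of probability measures solves \(\partial_t\rho_t+\nabla\cdot(v_t\rho_t)=0\) on \([0,T]\). Suppose also that the Borel field \(v_t\) is locally bounded and locally Lipschitz in space, uniformly in \(t\), and that \(\int_0^T\inner{\norm{v_t}}{\rho_t}\dd t<\infty\). Then the flow of \(v_t\) exists on \([0,T]\) from \(\rho_0\)-almost every point and carries \(\rho_0\) to \(\rho_t\).

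This applies to the deterministic field \(v_t=b(t,\cdot,\rho_t)\), since \(\psi_l\) is smooth and the residuals are bounded. Hence the solutions of
\begin{equation}
\label{eq:char}
\bar\omega_i(t)=\omega_i^0+\int_0^tb(s,\bar\omega_i(s),\rho_s)\dd s
\end{equation}
have law \(\rho_t\) at time \(t\). Each path \(\bar\omega_i\) is a function of \(\omega_i^0\) alone. Being continuous, it almost surely stays in \(K\), where its speed is at most \(4B\norm\zeta_\infty\).

\subsection{Propagation-of-chaos estimate}

\begin{theorem}[Mean-field approximation of SGD]
\label{thm:main}
Let Assumptions~\ref{ass:rate} and~\ref{ass:smooth} hold, and let \(T>0\). There is a constant \(C_T\), depending only on \(T\), \(B\), \(\diam(K)\), \(\norm\zeta_\infty\) and \(\Lip(\zeta)\), with the following property. For every \(N\ge1\), \(0<\varepsilon\le1\), \(z\ge0\) and \(f:\R^{d_\omega}\to\R\) with \(\Lip(f)\le1\), the two bounds
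\begin{align}
\max_{0\le k\le T/\varepsilon}\Bigl|\frac1N\sum_{i=1}^Nf(\omega_i^k)-\int f\dd\rho_{k\varepsilon}\Bigr|
&\le C_T(1+z)\Bigl(\sqrt\varepsilon+\frac1{\sqrt N}\Bigr),
\label{eq:main-f}\\
\max_{0\le k\le T/\varepsilon}\bigl|\calE_N(\omega_1^k,\dots,\omega_N^k)-\calE(\rho_{k\varepsilon})\bigr|
&\le C_T(1+z)\Bigl(\sqrt\varepsilon+\frac1{\sqrt N}\Bigr)
\label{eq:main-risk}
\end{align}
hold together with probability at least \(1-e^{-z^2}\).
\end{theorem}

\begin{remark}[Comparison with the theorem of Huan and Yuan]
Since \(d_\omega,L\ge1\), definition \eqref{eq:err} gives
\[
(1+z)\bigl(\sqrt\varepsilon+N^{-1/2}\bigr)\le\operatorname{Err}_{N,\varepsilon,T}(z).
\]
By Proposition~\ref{prop:lip}, \(C_T\) depends only on quantities allowed in \citep[Theorem~5.2]{HY2026}. That theorem therefore follows in full. Here, as in its original proof, \(f\) is fixed first and the exceptional event may depend on it.
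\end{remark}

\begin{proof}
Below, \(C\) and \(a\) are positive constants with the same dependence as \(C_T\). Put \(n=\lfloor T/\varepsilon\rfloor\). The map \(F=(f,\psi):K\to\R\times\calH\) is \((1+B)\)-Lipschitz. Set
\[
\Delta_k=\norm{\inner{F}{\widehat\rho_k^N-\rho_{t_k}}}.
\]
By \eqref{eq:risk-lip}, the left sides of \eqref{eq:main-f} and \eqref{eq:main-risk} are both at most \(2\max_{k\le n}\Delta_k\). Since characteristics have bounded speed,
\begin{equation}
\label{eq:time}
\bar\omega_i(t),\quad F(\bar\omega_i(t))\quad\text{and}\quad\inner{F}{\rho_t}=\E F(\bar\omega_i(t))
\quad\text{are \(C\)-Lipschitz in \(t\).}
\end{equation}

\medskip\noindent
\emph{Step 1: the error vector.}
On sequences \(u(0),\dots,u(n)\) in \(\R\times\calH\), and on \((\R^{d_\omega})^N\), use the Hilbert norms
\[
\norm{u}_*^2=\norm{u(0)}^2+n\sum_{k=1}^n\norm{u(k)-u(k-1)}^2,
\qquad
\norm{D}_N^2=\frac1N\sum_{i=1}^N\norm{D_i}^2 .
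\]
The Cauchy--Schwarz inequality gives \(\max_k\norm{u(k)}\le2\norm{u}_*\). Define
\[
U_i(k)=F(\bar\omega_i(t_k))-\inner{F}{\rho_{t_k}},
\qquad
S_j=\frac1N\sum_{i=1}^jU_i,
\qquad
D_i^k=\omega_i^k-\bar\omega_i(t_k).
\]
Each sequence \(U_i\) is a centered function of \(\omega_i^0\). Its first term has norm at most \((1+B)\diam(K)\), and its increments have norm at most \(C\varepsilon\) by \eqref{eq:time}. As \(n\varepsilon\le T\), we get \(\norm{U_i}_*\le C\). The error vector, in the product of \(\R\) with the two spaces above, is
\[
V_k=(\varepsilon,\,S_N,\,D^k).
\]
It controls \(\Delta_k\), because
\begin{equation}
\label{eq:control}
\Delta_k=\Bigl\|S_N(k)+\frac1N\sum_{i=1}^N\bigl[F(\omega_i^k)-F(\bar\omega_i(t_k))\bigr]\Bigr\|
\le2\norm{S_N}_*+(1+B)\norm{D^k}_N\le C\norm{V_k}.
\end{equation}

\medskip\noindent
\emph{Step 2: one step of SGD.}
For \(k<n\), let \(\E_k\) denote expectation given all initial heads and \(X^1,\dots,X^k\). By \eqref{eq:b}, \eqref{eq:sgd} and \eqref{eq:char},
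\[
\E_kD_i^{k+1}-D_i^k=\int_{t_k}^{t_{k+1}}\bigl[b(t_k,\omega_i^k,\widehat\rho_k^N)-b(t,\bar\omega_i(t),\rho_t)\bigr]\dd t .
\]
We bound the integrand by \eqref{eq:b-lip} and \eqref{eq:time}, and the noise by \(\norm G\le2B\). This gives
\begin{equation}
\label{eq:head}
\norm{\E_kD_i^{k+1}-D_i^k}\le C\varepsilon\bigl(\varepsilon+\norm{D_i^k}+\Delta_k\bigr),
\qquad
\norm{D_i^{k+1}-\E_kD_i^{k+1}}\le C\varepsilon .
\end{equation}
The first two coordinates of \(V_k\) do not vary with \(k\) and are determined by the initial heads. Taking root mean squares over \(i\) and using \eqref{eq:control}, we obtain \(\norm{\E_kV_{k+1}-V_k}\le a\varepsilon\norm{V_k}\), and so
\begin{equation}
\label{eq:step}
\norm{\E_kV_{k+1}}\le e^{a\varepsilon}\norm{V_k},
\qquad
\norm{V_{k+1}-\E_kV_{k+1}}\le C\varepsilon .
\end{equation}

\medskip\noindent
\emph{Step 3: concentration.}
Reveal \(\omega_1^0,\dots,\omega_N^0,X^1,\dots,X^n\) one at a time, and set
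\[
Z_j=(\varepsilon,S_j,0)\quad(0\le j\le N),
\qquad
Z_{N+k}=e^{-at_k}V_k\quad(0\le k\le n).
\]
The two definitions of \(Z_N\) agree because \(D^0=0\). The process starts with norm \(\varepsilon\). Its first \(N\) steps are martingale increments of norm at most \(C/N\), and its last \(n\) steps are governed by \eqref{eq:step}. Thus Lemma~\ref{lem:max} applies with
\[
\sigma^2=\varepsilon^2+N(C/N)^2+n(C\varepsilon)^2\le(1+C^2T)\,\varepsilon+C^2/N .
\]
Take \(r=\sqrt2\,\sigma(1+z)\). Outside an event of probability at most \(2e^{-(1+z)^2}\le e^{-z^2}\), we have \(\max_{k\le n}\norm{V_k}\le e^{aT}r\). By \eqref{eq:control}, this proves \eqref{eq:main-f} and \eqref{eq:main-risk}.
\end{proof}

\section{Discussion of the estimate}

\paragraph{Individual heads.}
Working in root mean square loses nothing about a single head. Fix \(i\) and append \(D_i^k\) to \(V_k\) as a fourth coordinate. Since \eqref{eq:head} holds for each head, \eqref{eq:step} remains true with larger constants. Step~3 then gives
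\[
\max_{k\le n}\norm{\omega_i^k-\bar\omega_i(t_k)}\le C_T(1+z)\bigl(\sqrt\varepsilon+N^{-1/2}\bigr)
\]
with probability at least \(1-e^{-z^2}\). A bound for all heads at once follows on replacing \(z\) by \(\sqrt{z^2+\log N}\), but Theorem~\ref{thm:main} does not need one.

\paragraph{Constants.}
For convex \(K\), the sequence length and the dimensions enter \(C_T\) only through \(B_\psi\) and \(\diam(K)\), which may themselves grow with them. The absence of the term \(\sqrt{\varepsilon d_\omega}\) relies on the gradients being bounded in norm, as they are in \citep{HY2026}. We make no such claim under the sub-Gaussian gradient assumption of \citep{MMM2019}.

\paragraph{Scope.}
As in \citep{HY2026}, confinement to \(K\) is a hypothesis, and the constant grows exponentially with \(T\). In our proof this growth comes from the discount \(e^{-at_k}\), which takes the place of Gronwall's lemma. Once the characteristics are constructed, attention and cross-entropy enter only through Proposition~\ref{prop:lip}, so the same three steps apply to any averaged model satisfying those bounds.

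\begin{thebibliography}{99}

\bibitem[Ambrosio et~al.(2008)]{AGS2008}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, second edition, 2008.

\bibitem[Chen et~al.(2023)]{CMZ2023}
Z.~Chen, S.~T. Maguluri, and M.~Zubeldia.
Concentration of contractive stochastic approximation: additive and multiplicative noise.
arXiv:2303.15740, 2023.

\bibitem[Chizat and Bach(2018)]{ChizatBach2018}
L.~Chizat and F.~Bach.
On the global convergence of gradient descent for over-parameterized models using optimal transport.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[De~Bortoli et~al.(2020)]{DDFS2020}
V.~De~Bortoli, A.~Durmus, X.~Fontaine, and U.~\c{S}im\c{s}ekli.
Quantitative propagation of chaos for SGD in wide neural networks.
arXiv:2007.06352, 2020.

\bibitem[Guillin et~al.(2026)]{GNS2026}
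A.~Guillin, B.~Nectoux, and P.~Stos.
Uniform-in-time concentration in two-layer neural networks via transportation inequalities.
arXiv:2603.01842, 2026.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Huan and Yuan(2026)]{HY2026}
C.~Huan and H.~Yuan.
A mean-field analysis of multi-head self-attention under cross-entropy training.
arXiv:2606.10469, 2026.

\bibitem[Kallenberg and Sztencel(1991)]{KS1991}
O.~Kallenberg and R.~Sztencel.
Some dimension-free features of vector-valued martingales.
\emph{Probab. Theory Related Fields}, 88:215--247, 1991.

\bibitem[Mei et~al.(2019)]{MMM2019}
S.~Mei, T.~Misiakiewicz, and A.~Montanari.
Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit.
arXiv:1902.06015, 2019.

\bibitem[Mei et~al.(2018)]{MMN2018}
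S.~Mei, A.~Montanari, and P.-M. Nguyen.
A mean field view of the landscape of two-layer neural networks.
\emph{Proc. Natl. Acad. Sci. USA}, 115:E7665--E7671, 2018.

\bibitem[Nguyen and Pham(2020)]{NguyenPham2020}
P.-M. Nguyen and H.~T. Pham.
A rigorous framework for the mean field limit of multilayer neural networks.
arXiv:2001.11443, 2020.

\bibitem[Pinelis(1994)]{Pinelis1994}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22:1679--1706, 1994. arXiv:1208.2200.

\bibitem[Rotskoff and Vanden-Eijnden(2022)]{RVE2022}
G.~M. Rotskoff and E.~Vanden-Eijnden.
Trainability and accuracy of artificial neural networks: an interacting particle system approach.
\emph{Comm. Pure Appl. Math.}, 75:1889--1935, 2022.

\bibitem[Sirignano and Spiliopoulos(2020)]{SS2020}
J.~Sirignano and K.~Spiliopoulos.
Mean field analysis of neural networks: a law of large numbers.
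\emph{SIAM J. Appl. Math.}, 80:725--752, 2020.

\bibitem[Sznitman(1991)]{Sznitman1991}
A.-S. Sznitman.
Topics in propagation of chaos.
In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX--1989}, Lecture Notes in Mathematics 1464, pages 165--251. Springer, 1991.

\bibitem[Vaswani et~al.(2017)]{Vaswani2017}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser, and I.~Polosukhin.
Attention is all you need.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\end{thebibliography}

\end{document}
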